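# Smoothing from Filtering Kernel Means: A Dichotomy and Sharp Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonparametric kernel Bayes smoother (nKB-smoother) never reads the observations. It uses only estimated filtering kernel means, and it is intended for transitions that need not have a density. We determine for which transitions this information is enough. Smoothing is stable if and only if the next state either reveals its predecessor or blurs it, in the sense of a compactness condition. In that case the nKB-smoother is uniformly consistent without smoothness assumptions. Otherwise no algorithm has any rate of convergence.

We then give sharp rates. Suppose that each filtering kernel mean is an average of $n$ independent draws, and that the canonical correlations of consecutive states decay like $i^{-\gamma}$. A debiased smoother attains the rate $n^{-\min\{1/2,\,2\gamma\}}$, which is optimal under two nondegeneracy conditions. If only the RKHS error of the filter is controlled, we show that the optimal rate for additive noise is determined by its Fourier decay.

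## 1 Introduction

Kernel mean methods represent the distributions of a state space model as elements of a reproducing kernel Hilbert space (RKHS). Fukumizu et al. [7] built a filter from this representation. Nishiyama et al. [10] added a backward pass, the nKB-smoother, whose only inputs are transition examples and the output of the filter.

Exact filtering kernel means determine the smoothing distributions. A filter, however, returns approximations, and the RKHS norm is almost blind to rapid oscillations of a density. The backward step multiplies and divides densities, so oscillations that are invisible at two consecutive times can combine into a visible error. We therefore ask: *for which transitions can approximate filtering kernel means be smoothed, and at what rate?*

Earlier work gives sufficient conditions. The consistency theorem of [10] assumes that a function $\xi_t$, built from the backward conditional kernel mean, lies in a tensor product RKHS. It also assumes a rate for estimating that conditional mean. The rates for kernel Bayes' rule in [7, 15] require range conditions. The analysis of particle smoothers in [5] assumes a transition density. Continuity of Bayesian inference in the prior is known for additive noise with a bounded continuous density [14], and for channels that are continuous in total variation [6, 9].

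We give conditions that are both necessary and sufficient. Theorem 3.1 characterizes stability on an arbitrary standard Borel space, and shows that the nKB-smoother is uniformly consistent whenever any method is. Theorems 3.2 and 3.3 characterize the rates. One consequence is a statistical interpretation of the hypothesis on $\xi_t$. For a random walk on a torus, it says that the canonical correlations lie in $\ell^4$. We prove that root-$n$ smoothing is possible exactly when they lie in weak $\ell^4$.

The proof of Theorem 3.2 uses established tools. Truncated $U$-statistics, mixture lower bounds and the threshold $1/4$ come from the estimation of integral functionals [2, 3, 11]. The telescoping correction resembles doubly robust policy evaluation [8]. In our problem the unknown densities have no smoothness, and all regularity comes from the transition.

Throughout, the horizon is fixed and the filtering densities are bounded above and below. The proofs are in the supplementary materials.

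## 2 Preliminaries: Kernel Means and the nKB-smoother

**Transition:** Let $\mathcal X$ be a standard Borel space and $P$ a Markov kernel with invariant probability $\nu$. Let $(X,X')$ be a stationary pair of consecutive states. We write $\nu(g)=\int g\,d\nu$, and $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ refer to $\nu$. The operators

$$Pg(x)=\mathbb E[g(X')\mid X=x],\qquad Kg(y)=\mathbb E[g(X)\mid X'=y]$$

are mutually adjoint contractions of $L^2(\nu)$. The conditional variance is $Vf=K(f^2)-(Kf)^2$.

**Kernel means:** Let $k$ be a measurable positive definite kernel with $k(x,x)\le1$, separable RKHS $\mathcal H$ and feature map $\phi(x)=k(\cdot,x)$. We assume that the kernel mean map is injective on finite signed measures, as it is for Gaussian, Laplacian and Matérn kernels [13]. Then $\mathcal H$ is dense in $L^2(\nu)$. Its unit ball $\mathbb B$ is compact in $L^2(\nu)$.

Put $m[g]=\nu(g\phi)$. For uniformly bounded functions, $m[g_j]\to m[g]$ in $\mathcal H$ if and only if $g_j\rightharpoonup g$ weakly in $L^2(\nu)$. A *null sequence* is a uniformly bounded sequence with $g_j\rightharpoonup0$.

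**The nKB-smoother:** The inputs are estimated filtering kernel means $\hat m_1,\dots,\hat m_T$, independent copies $(\tilde X_i,\tilde X_i')_{i\le l}$ of $(X,X')$, and constants $\varepsilon,\delta>0$. Let $\hat\Sigma=l^{-1}\sum_i\phi(\tilde X_i)^{\otimes2}$ and $\hat r_t=(\hat\Sigma+\varepsilon)^{-1}\hat m_t$, and set

$$\hat A_t=\frac1l\sum_i\hat r_t(\tilde X_i)\,\phi(\tilde X_i)\otimes\phi(\tilde X_i'),\qquad \hat C_t=\frac1l\sum_i\hat r_t(\tilde X_i)\,\phi(\tilde X_i')^{\otimes2}.$$

Algorithm 1 of [10] is the Gram matrix form (see [7]) of the recursion

$$\hat m_{T|T}=\hat m_T,\qquad \hat m_{t|T}=\hat A_t\hat C_t(\hat C_t^2+\delta)^{-1}\hat m_{t+1|T}.\tag{1}$$

## 3 Smoothing from Filtering Kernel Means

### 3.1 The Smoothing Map

Fix $T\ge2$ and $M>1$. Let $\mathcal F$ be the set of sequences $\mathbf r=(r_1,\dots,r_T)$ of probability densities with respect to $\nu$ that take values in $[1/M,M]$. It is weakly compact. Put $q_t=Kr_t$ and $q_0=1$.

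Every $\mathbf r\in\mathcal F$ is the filtering sequence of a time-invariant model with initial law $\nu$. Indeed, take the observation alphabet $\{0,\dots,T\}$, give the symbol $t\ge1$ probability $r_t(x)/(TM^2q_{t-1}(x))$ in state $x$, and observe $z_t=t$.

Let $B_rf=K(rf)/Kr$. The smoothing densities satisfy

$$u_T=r_T,\qquad u_t=r_t\,P(u_{t+1}/q_t),\qquad \nu(u_tf)=\nu(u_{t+1}B_{r_t}f).\tag{2}$$

Our targets are the kernel means $m_{t|T}(\mathbf r)=m[u_t]$. The *error* of a smoother is its largest $\mathcal H$-distance from these targets over $t\le T$.

We consider two forms of filter output.

- **An $\eta$-accurate filter** returns any $\hat m_1,\dots,\hat m_T$ with $\|\hat m_t-m[r_t]\|_{\mathcal H}\le\eta$.
- **A sampled filter** returns $n$ draws from each $r_t\nu$, all independent. Their empirical kernel means are $O_p(n^{-1/2})$-accurate.

If the likelihoods were also available, importance sampling of whole paths would give error $O_p(n^{-1/2})$ for every $P$. The obstructions below come from keeping only the filter output.

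### 3.2 Stability of Smoothing

Let $\mathcal E$ be the set of $y$ for which the law of $X$ given $X'=y$ is not a point mass. Outside $\mathcal E$, the next state reveals its predecessor.

**Definition.** The transition $P$ *reveals or blurs* if $\|1_{\mathcal E}Kg_j\|_2\to0$ for every null sequence $(g_j)$.

This condition does not involve $k$, $M$ or $T$.

**Theorem 3.1.** *The following are equivalent.*

1. *$P$ reveals or blurs.*
2. *On $\mathcal F$, the smoothing kernel means are continuous functions of the filtering kernel means.*
3. *For every $\eta_l\to0$ there are $\varepsilon_l,\delta_l$ such that the error of the nKB-smoother, maximized over $\mathcal F$ and over $\eta_l$-accurate filters, tends to zero in probability.*
4. *There are a sequence $\rho_n\to0$ and a possibly randomized smoother, using $P$, $\nu$ and a sampled filter, whose error is $O_p(\rho_n)$ at each fixed $\mathbf r\in\mathcal F$.*

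The proof is in Appendix 6.1. If the condition fails, then for every smoother there is a fixed model on which its error is not even $O_p(1/\log n)$.

### 3.3 The Rate for Sampled Filters

Suppose that $K$ is compact on $L^2(\nu)$, with singular value decomposition $Ke_i=\sigma_ie_i'$. The numbers $1=\sigma_1\ge\sigma_2\ge\cdots$ are the canonical correlations of $X$ and $X'$. Let $R_n$ be the minimax expected error over $\mathcal F$ for a sampled filter, with $P$ and $\nu$ known.

The lower bound uses two conditions.

- **(A1)** The singular functions are spread out: $\sum_{i\le N}(e_i^2+e_i'^2)\le C_0N$ almost everywhere, for all $N$.
- **(A2)** The previous state is uniformly uncertain: there are $f_1,\dots,f_m\in\mathcal H$ with $\sum_pVf_p\ge c_0>0$ almost everywhere.

**Theorem 3.2.** *Let $0<\gamma\le1/4$. If $\sigma_i=O(i^{-\gamma})$, then Algorithm 1 below has expected error $O(n^{-2\gamma})$, uniformly over $\mathcal F$. Under (A1) and (A2),*

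$$R_n=O(n^{-2\gamma})\iff\sigma_i=O(i^{-\gamma}).$$

*Under the same conditions, if $\sigma_i\asymp i^{-\gamma}$ for any $\gamma>0$, then $R_n\asymp n^{-\min\{1/2,\,2\gamma\}}$.*

The proof is in Appendix 6.2. The exponent does not depend on the kernel or on the number of backward steps.

To describe the algorithm, fix $t$ and define

$$F_t=\phi,\qquad F_{s+1}=B_{r_s}F_s,\qquad w_s=u_s/(r_sq_{s-1}).$$

By (2), $w_T=1/q_{T-1}$ and $w_s=P(r_{s+1}w_{s+1})/q_{s-1}$. The functions $q_s$, $F_s$ and $w_s$ take values in $[1/M,M]$, $\mathbb B$ and $[0,M^{2T}]$, respectively. Brackets in the algorithm denote projection onto these sets. Let $p_N(x,y)=\sum_{i\le N}\sigma_ie_i(x)e_i'(y)$.

**Algorithm 1: The debiased smoother at time $t$**

**Input:** the draws from each $r_s\nu$, split into blocks $S_s^1,S_s^2,S_s^3$ of size $\lfloor n/3\rfloor$.

**Forward pass:** set $\hat F_t=\phi$. For $s=t,\dots,T-1$, set

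$$\hat q_s(y)=\Big[\operatorname*{avg}_{x\in S_s^1}p_n(x,y)\Big],\qquad \hat F_{s+1}(y)=\Big[\operatorname*{avg}_{x\in S_s^1}\frac{p_n(x,y)\hat F_s(x)}{\hat q_s(y)}\Big].$$

**Backward pass** (if $t<T$)**:** set $\hat w_T=1/\hat q_{T-1}$. For $s=T-1,\dots,t+1$, set

$$\hat w_s(x)=\Big[\operatorname*{avg}_{y\in S_{s+1}^2}\frac{p_n(x,y)\hat w_{s+1}(y)}{\hat q_{s-1}(x)}\Big].$$

**Return:**

$$\operatorname*{avg}_{y\in S_T^3}\hat F_T(y)+\sum_{s=t}^{T-1}\ \operatorname*{avg}_{x\in S_s^3,\ y\in S_{s+1}^3}p_{n^2}(x,y)\,\hat w_{s+1}(y)\big(\hat F_s(x)-\hat F_{s+1}(y)\big).$$

### 3.4 The Rate for $\eta$-Accurate Filters

When only the RKHS error is controlled, the kernel matters. Consider the model

$$X'=AX+W\quad\text{on }\mathbb T^d=\mathbb R^d/\mathbb Z^d.\tag{3}$$

Here $\nu$ is uniform, $A\in GL_d(\mathbb Z)$, and $W$ is nonconstant and independent of $X$. Put $\chi_j(x)=e^{2\pi\mathrm i j\cdot x}$ and $\hat\mu(j)=\mathbb E\chi_j(-W)$.

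We now allow the filters to be smooth. For $a\ge0$, let $\mathrm{Err}(\eta)$ be the minimax error for $\eta$-accurate filters, over those $\mathbf r\in\mathcal F$ whose Sobolev norms satisfy $\|r_t\|_{H^a}\le M$. We treat two translation-invariant kernels, each with a resolution $J(\eta)$.

- **Matérn:** $\hat k(j)\asymp(1+|j|)^{-2s}$ with $s>d/2$, and $J(\eta)=\eta^{-1/(a+s)}$.
- **Gaussian:** $\hat k(j)\asymp e^{-\lambda|j|^2}$, and $J(\eta)=\sqrt{\log(1/\eta)}$.

**Theorem 3.3.** *Let $a,b\ge0$, with $a+b\le s$ in the Matérn case. Then, as $\eta\to0$,*

$$\mathrm{Err}(\eta)=O\big(J(\eta)^{-2a-b}\big)\iff\hat\mu(j)=O(|j|^{-b}).$$

The proof is in Appendix 6.3. For a Matérn kernel with $s\ge a$, smoothing keeps the accuracy $O(\eta)$ of the filter exactly when $\hat\mu(j)=O(|j|^{a-s})$. For a Gaussian kernel and Laplace noise, a polynomial filtering rate guarantees only a logarithmic smoothing rate.

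## 4 Examples

### 4.1 Densities and Noise-Free Coordinates

If $P(x,dy)=p(x,y)\nu(dy)$, then $Kg_j(y)=\int g_j(x)p(x,y)\,\nu(dx)\to0$ almost everywhere for each null sequence. Such transitions are stable. Invertible deterministic transitions are also stable, because $\nu(\mathcal E)=0$.

Partially noisy transitions can fail. Suppose that $h(X')=g(X)$ almost surely, for real functions $g,h$ such that $g(X)$ has no atoms. After a transformation, $g(X)$ is uniform on $[0,1]$. Then $g_j=\cos(2\pi jg)$ is a null sequence and $Kg_j=\cos(2\pi jh)$, so

$$\|1_{\mathcal E}Kg_j\|_2^2\to\nu(\mathcal E)/2.$$

Thus a model with a continuous noise-free coordinate is stable only if the whole previous state is recoverable. This applies to static parameters, autoregressions in companion form, and position–velocity models with noise in the velocity alone.

### 4.2 Additive Noise

In model (3), $K(\chi_j\circ A)=\hat\mu(j)\chi_j$ and $\nu(\mathcal E)=1$. Hence the model is stable exactly when $\hat\mu(j)\to0$.

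In that case the $\sigma_i$ are the numbers $|\hat\mu(j)|$ in decreasing order. The singular functions are sinusoids, so (A1) holds. For (A2), choose $h$ with $|\hat\mu(h)|<1$. The conditional variances of the real and imaginary parts of $\chi_h\circ A$ sum to $1-|\hat\mu(h)|^2$. If $k$ is continuous, these two functions are uniform limits of elements of $\mathcal H$, so (A2) holds.

Now take $A=I$, a translation-invariant kernel and $r_t=1$. The function in [10, Theorem 3.1] is $\xi_t(y,y')=\langle K\phi(y),K\phi(y')\rangle_{\mathcal H}$, and

$$\xi_t(y,y')=\sum_j\hat k(j)|\hat\mu(j)|^2\chi_j(y-y'),\qquad \|\xi_t\|^2_{\mathcal H\otimes\mathcal H}=\sum_j|\hat\mu(j)|^4.$$

So the hypothesis $\xi_t\in\mathcal H\otimes\mathcal H$ reads $\sum_i\sigma_i^4<\infty$. It differs only at the endpoint from the exact root-$n$ condition $\sigma_i=O(i^{-1/4})$.

**Table 1: Minimax error for a sampled filter**

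| Noise | Canonical correlations | $R_n$ |
|---|---|---|
| Gaussian, full rank | faster than every power | $\asymp n^{-1/2}$ |
| Fixed step length, uniform direction, $d=2$ | $O(i^{-1/4})$ | $\asymp n^{-1/2}$ |
| Laplace, $\hat\mu(j)=(1+c\lvert j\rvert^2)^{-1}$ | $\asymp i^{-2/d}$ | $\asymp n^{-\min\{1/2,\,4/d\}}$ |
| Cantor, $\vartheta=5/2$ | tend to $0$ | tends to $0$ |
| Cantor, $\vartheta=3$ | do not tend to $0$ | does not tend to $0$ |

Cantor noise means $W=\sum_{i\ge1}\epsilon_i\vartheta^{-i}$ with independent fair bits $\epsilon_i$. For $\vartheta>2$, its Fourier transform vanishes at infinity unless $\vartheta$ is a Pisot number [12]. For $\vartheta=3$, we have $\hat\mu(3^i)=\hat\mu(1)\ne0$. The second and third rows show that a transition density is neither necessary nor sufficient for the root-$n$ rate.

## 5 Conclusion

Approximate filtering kernel means support smoothing exactly when the transition reveals or blurs, and the nKB-smoother is uniformly consistent on this whole class. The attainable rate is governed by the canonical correlations for sampled filters, and by the Fourier decay of additive noise for worst-case RKHS errors. Our rate-optimal procedures use the transition exactly. We have not determined how many transition examples suffice for these rates.

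## 6 Supplementary Materials

Constants $c,C$ may depend on $P$, $k$, $M$, $T$ and the fixed exponents, and may change between lines.

We use the following identity twice. For bounded $f$, put $\bar f=f-\nu(rf)$ and $r^*=r(1+\tau\bar f)$, with $\tau>0$ small. Direct calculation gives

$$B_{r^*}f-B_rf=\tau\,\frac{B_r(f^2)-(B_rf)^2}{1+\tau B_r\bar f}.\tag{4}$$

Since $r>0$, this is positive exactly where $Vf>0$.

### 6.1 Proof of Theorem 3.1

**Lemma 6.1.** *Suppose that $P$ reveals or blurs. Let $r_j\rightharpoonup r$ be densities with values in $[1/M,M]$, and let $f_j\to f$ in $L^2$. Then $B_{r_j}f_j\to B_rf$ in $L^2$.*

*Proof.* Since $(B_rf)^2\le B_r(f^2)\le M^2K(f^2)$, all these operators have norm at most $M$. We may therefore assume that $f_j=f$ is bounded. Outside $\mathcal E$, we have $B_{r_j}f=Kf=B_rf$. On $\mathcal E$, the numerator and denominator of $B_{r_j}f$ converge in $L^2$, because $(r_j-r)f$ and $r_j-r$ are null sequences. The denominators are at least $1/M$, and the claim follows. □

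**Lemma 6.2.** *Let $\mathbf r\in\mathcal F$ take values in a compact subinterval of $(1/M,M)$. For $c>0$, put*

$$U=\{\mathbf r'\in\mathcal F:\max_t\|r'_t-r_t\|_\infty\le c\}.$$

*If $m_{T-1|T}$ is continuous on $U$ for the weak topology, then $P$ reveals or blurs.*

*Proof.* Decrease $c$ so that $U$ contains every sequence of densities within distance $c$ of $\mathbf r$. Fix $f\in\mathcal H$. Let $r$ be either $r_{T-1}$ or its tilt $r_{T-1}^*$ from (4), chosen within $c/2$ of $r_{T-1}$.

Let $(g_j)$ be a null sequence. By centering and scaling, we may assume that $\nu(g_j)=0$ and $\|g_j\|_\infty\le c/2$. Put $F_j=B_{r+g_j}f$.

Compare the filtering sequences ending in $(r+g_j,\,r_T+h_j)$ and in $(r+g_j,\,r_T)$. Continuity and (2) give $\langle h_j,F_j\rangle\to0$ for every small centered null sequence $(h_j)$, and hence for every null sequence. The same holds along subsequences.

If $F_j\rightharpoonup F$ along a subsequence, the choice $h_j=F_j-F$ shows that the convergence is strong. Taking weak limits in

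$$F_j\,K(r+g_j)=K((r+g_j)f)$$

then gives $F=B_rf$. Thus $F_j\to B_rf$ in $L^2$, and

$$K(g_jf)-(B_rf)Kg_j=(F_j-B_rf)\,K(r+g_j)\to0.$$

Subtract these relations for the two choices of $r$. By (4), $Kg_j\to0$ in measure on $\{Vf>0\}$. An orthonormal basis of $\mathcal H$ separates points, so countably many such sets cover $\mathcal E$ up to a null set. Bounded convergence finishes the proof. □

**1 ⇒ 2.** By Lemma 6.1, the maps $(\mathbf r,f)\mapsto B_{r_s}\cdots B_{r_t}f$ are continuous from the compact space $\mathcal F\times\mathbb B$ to $L^2$. By (2), $\langle m_{t|T}(\mathbf r),f\rangle_{\mathcal H}$ is jointly continuous. It is therefore continuous in $\mathbf r$ uniformly over $f\in\mathbb B$, which is statement 2.

Let $\mathcal C$ be the union of the ranges of these finitely many maps. It is compact in $L^2$.

**2 ⇒ 1.** Apply Lemma 6.2.

**1 ⇒ 3.** We first control the estimation error. Let $\Sigma=\mathbb E\,\phi(X)^{\otimes2}$ and

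$$A_t=\mathbb E[r_t(X)\,\phi(X)\otimes\phi(X')],\qquad C_t=\mathbb E[r_t(X)\,\phi(X')^{\otimes2}].$$

Let $\Delta_l=O_p(l^{-1/2})$ be the sum of the Hilbert–Schmidt errors of the empirical means of $\phi(X)^{\otimes2}$, $\phi(X)^{\otimes2}\otimes\phi(X')$ and $\phi(X)\otimes\phi(X')^{\otimes2}$.

For $\varepsilon\le1$, the function $r_t^\varepsilon=(\Sigma+\varepsilon)^{-1}m[r_t]$ satisfies

$$\|r_t^\varepsilon\|_{\mathcal H}\le1/\varepsilon,\qquad\|\hat r_t-r_t^\varepsilon\|_{\mathcal H}\le\eta_l/\varepsilon+\Delta_l/\varepsilon^2.$$

In $L^2$ we have $r_t-r_t^\varepsilon=\varepsilon(L+\varepsilon)^{-1}r_t$, where $L$ is the integral operator of $k$. Since $L$ is injective, $\varepsilon(L+\varepsilon)^{-1}\to0$ strongly. Hence

$$\kappa(\varepsilon):=\sup_g\|\varepsilon(L+\varepsilon)^{-1}g\|_2\to0,$$

where $g$ ranges over the compact set $\{fPh,\ P(fh):f,h\in\mathbb B\}$. Testing against $f,h\in\mathbb B$ gives the operator norm bounds

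$$\|\hat A_t-A_t\|,\ \|\hat C_t-C_t\|\le\eta_l/\varepsilon+2\Delta_l/\varepsilon^2+M\kappa(\varepsilon).$$

With $\varepsilon_l=\max\{\eta_l^{1/2},l^{-1/8}\}$, the right side tends to zero in probability. It does not depend on $\mathbf r$ or on the filter output.

Let $m^\delta_{t|T}$ be the result of (1) with $A_t$, $C_t$ and $m[r_T]$ in place of their estimates. For self-adjoint $C$,

$$C(C^2+\delta)^{-1}=\tfrac12\big((C+\mathrm i\sqrt\delta)^{-1}+(C-\mathrm i\sqrt\delta)^{-1}\big),$$

which is bounded and Lipschitz in $C$ by the resolvent identity. For each fixed $\delta$, the worst-case distance between $\hat m_{t|T}$ and $m^\delta_{t|T}$ therefore tends to zero in probability. By a diagonal argument, this remains true for some $\delta_l\to0$.

It remains to control the bias. Let $\iota_t:\mathcal H\to L^2(q_t\nu)$ be the inclusion, and put $L_t=\iota_t\iota_t^*$ and $Q_t=L_t^2(L_t^2+\delta)^{-1}$. Since $C_t=\iota_t^*\iota_t$ and $A_t^*f=\iota_t^*B_{r_t}f$,

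$$\langle m^\delta_{t|T},f\rangle_{\mathcal H}=\langle r_T,\ Q_{T-1}B_{r_{T-1}}\cdots Q_tB_{r_t}f\rangle.\tag{5}$$

Both $Q_t$ and $I-Q_t$ are contractions of $L^2(q_t\nu)$, so they have norm at most $M$ on $L^2(\nu)$. The inequality $\sqrt x\,\delta/(x^2+\delta)\le\delta^{1/4}$ gives

$$\|(I-Q_t)h\|_2\le M^{1/2}\delta^{1/4}\|h\|_{\mathcal H}\qquad(h\in\mathcal H).$$

As $\mathcal H$ is dense, $I-Q_t\to0$ uniformly on $\mathcal C$ and uniformly in $\mathbf r$.

Remove the factors $Q_s$ from (5) one at a time, starting from the right. For $f\in\mathbb B$, each removal costs at most $M^{2T}\sup_{F\in\mathcal C}\|(I-Q_s)F\|_2$. Thus $m^\delta_{t|T}\to m_{t|T}$ uniformly on $\mathcal F$.

**3 ⇒ 4.** Simulate $l=n$ transition pairs and take $\eta_n=n^{-1/4}$. The empirical kernel means are $\eta_n$-accurate with probability at least $1-Tn^{-1/2}$. The worst-case error in statement 3 tends to zero in probability, so it is $O_p(\rho_n)$ for some $\rho_n\to0$.

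**4 ⇒ 1.** With the $L^1$ metric, $\mathcal F$ is complete. In this metric the smoothing kernel means are continuous by (2), and the law of the draws is continuous in total variation. The sets

$$\mathcal G_N=\{\mathbf r:\ \Pr\nolimits_{\mathbf r}(\text{error}\le N\rho_n)\ge2/3\ \text{ for all }n\ge N\}$$

are therefore closed, and they cover $\mathcal F$. By Baire's theorem, some $\mathcal G_N$ contains a ball. Mixing its center with the constant density, we see that $\mathcal G_N$ contains a set $U$ as in Lemma 6.2.

Let $\mathbf r^j\rightharpoonup\mathbf r'$ in $U$, and fix $n\ge N$. The joint densities of the draws are tensor products of bounded weakly convergent sequences, so they converge weakly. For large $j$, the output is thus within $N\rho_n$ of $m_{T-1|T}(\mathbf r')$ with probability above $1/2$ under $\mathbf r^j$. It is also within $N\rho_n$ of $m_{T-1|T}(\mathbf r^j)$ with probability at least $2/3$. These events intersect, so

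$$\limsup_j\|m_{T-1|T}(\mathbf r^j)-m_{T-1|T}(\mathbf r')\|_{\mathcal H}\le2N\rho_n.$$

Let $n\to\infty$ and apply Lemma 6.2. □

### 6.2 Proof of Theorem 3.2

**Upper bound.** Operators on $L^2$ act on $\mathcal H$-valued functions with the same norm. Let $g$ be bounded, real or $\mathcal H$-valued, and independent of a block $S$ of draws from $r\nu$. Conditionally on $g$, the bias–variance decomposition gives

$$\mathbb E\Big\|\operatorname*{avg}_{x\in S}p_n(x,\cdot)g(x)-K(rg)\Big\|_2^2\le C\|g\|_\infty^2\Big(\sigma_{n+1}^2+\frac1n\sum_{i\le n}\sigma_i^2\Big)\le C\|g\|_\infty^2\,n^{-2\gamma}.$$

The same bound holds for $P$, with the arguments of $p_n$ exchanged.

In both passes, the function being averaged against $p_n$ (namely $1$, $\hat F_s$ or $\hat w_{s+1}$) is independent of the block used. All denominators are at least $1/M$, and projections do not increase errors. By induction,

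$$\mathbb E\|\hat q_s-q_s\|_2^2,\quad\mathbb E\|\hat F_s-F_s\|_2^2,\quad\mathbb E\|\hat w_s-w_s\|_2^2\ \le\ Cn^{-2\gamma}.\tag{6}$$

Put $\Delta_s=K(r_s\hat F_s)-q_s\hat F_{s+1}$. This expression vanishes when the hats are removed, so $\mathbb E\|\Delta_s\|_2^2\le Cn^{-2\gamma}$. By (2),

$$\nu(r_{s+1}w_{s+1}\Delta_s)=\nu(u_s\hat F_s)-\nu(u_{s+1}\hat F_{s+1}).$$

Summing over $s$ gives

$$m_{t|T}=\nu(r_T\hat F_T)+\sum_{s=t}^{T-1}\nu(r_{s+1}w_{s+1}\Delta_s).\tag{7}$$

By (6) and Cauchy–Schwarz, replacing $w$ by $\hat w$ in (7) costs at most $Cn^{-2\gamma}$ in expectation.

Now condition on the first two blocks at all times. The first returned average estimates $\nu(r_T\hat F_T)$ with variance $O(1/n)$. The $s$-th double average has mean $\nu(r_{s+1}\hat w_{s+1}\Delta_s)$, except that $K$ is truncated to rank $n^2$ in both terms of $\Delta_s$. Its bias is therefore at most $C\sigma_{n^2+1}\le Cn^{-2\gamma}$.

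If $h(x,y)$ denotes its summand, its variance is at most

$$\frac Cn\Big(\mathbb E\|\mathbb E[h\mid x]\|_{\mathcal H}^2+\mathbb E\|\mathbb E[h\mid y]\|_{\mathcal H}^2\Big)+\frac C{n^2}\,\mathbb E\|h\|_{\mathcal H}^2.$$

The first two expectations are bounded, because the truncated operator and its adjoint are contractions. The last is at most $C\sum_{i\le n^2}\sigma_i^2\le Cn^{2-4\gamma}$. Since $\gamma\le1/4$, the total expected error is $O(n^{-2\gamma})$.

**Lower bound.** We use the following lemma.

**Lemma 6.3.** *Assume (A1) and (A2). Suppose that $\sum_{i\le N}\sigma_i^2\le C_1N\sigma_N^2$ and $\sqrt N\sigma_N\to\infty$ along a sequence of integers $N$. Then there is $c>0$ such that $R_n\ge c\sigma_N$ for all large $N$ in the sequence and all $n\le c\sqrt N$.*

If $i^\gamma\sigma_i$ is unbounded and $\gamma\le1/4$, take the indices $N$ at which it reaches a new maximum. Then $\sigma_i\le\sigma_N(N/i)^{1/4}$ for $i\le N$, so the lemma applies with $C_1=2$. At $n=\lfloor c\sqrt N\rfloor$ it gives $n^{2\gamma}R_n\ge c'N^\gamma\sigma_N\to\infty$. This proves the equivalence.

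If $\sigma_i\asymp i^{-\gamma}$ with $\gamma\le1/4$, the lemma applies to all $N$ and gives $R_n\ge cn^{-2\gamma}$. For $\gamma>1/4$, use the upper bound at $1/4$ and the usual two-point bound $cn^{-1/2}$ for estimating $m[r_T]$. It remains to prove the lemma.

*Proof of Lemma 6.3.* Write $\sigma=\sigma_N$. Constants do not depend on $N$.

*Step 1: bounded correlated perturbations.* Call a random function $g$ *$\epsilon$-diffuse* if $\mathbb E\|g\|_2^2\le\epsilon$ and $\mathbb E\langle g,h\rangle^2\le\epsilon\|h\|_2^2/N$ for all $h$. For such $g$ and bounded deterministic $\psi$, splitting the singular expansion at $N$ gives

$$\mathbb E\|K(\psi g)\|_2^2\le(C_1+1)\,\epsilon\,\sigma^2\|\psi\|_\infty^2.\tag{8}$$

Let $\zeta$ be standard normal in $\mathbb R^N$, and put

$$G=N^{-1/2}\sum_{i\le N}\zeta_ie_i,\qquad G'=N^{-1/2}\sum_{i\le N}\zeta_ie_i'.$$

Let $g,g'$ be $G,G'$ clipped to $[-\Lambda,\Lambda]$. All four functions are odd in $\zeta$. The Gaussian Poincaré inequality $\operatorname{Var}\Phi\le\mathbb E|\nabla\Phi|^2$ [4] and Bessel's inequality show that they are $1$-diffuse, and that

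$$\mathbb E\langle G-g,h\rangle^2\le N^{-1}\,\mathbb E\|h\,1_{|G|>\Lambda}\|_2^2.$$

By (A1), $G(x)$ and $G'(x)$ have variance at most $C_0$. Hence $G-g$ and $G'-g'$ are $\epsilon_\Lambda$-diffuse, where $\epsilon_\Lambda\to0$ as $\Lambda\to\infty$.

We have $\mathbb E\langle G',KG\rangle=N^{-1}\sum_{i\le N}\sigma_i\ge\sigma$. By (8), clipping changes this by at most $C\sqrt{\epsilon_\Lambda}\,\sigma$. Fix $\Lambda$ so that

$$\mathbb E\langle g',Kg\rangle\ge\sigma/2.$$

*Step 2: a base density.* Define $D_{r,f}\,g=K(gf)-(B_rf)Kg$. Let $r^{(p)}=1+\tau_0(f_p-\nu(f_p))$, with $\tau_0>0$ so small that its values lie in a compact subinterval of $(1/M,M)$. By (4),

$$\sum_p\big(D_{1,f_p}-D_{r^{(p)},f_p}\big)g=v\,Kg,\qquad v=\sum_p\frac{\tau_0\,Vf_p}{Kr^{(p)}}.$$

By (A2), $v$ is bounded away from zero. For one of these $2m$ pairs $(r,f)$, after changing the sign of $f$ if necessary, the operator $D=D_{r,f}$ satisfies

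$$\mathbb E\langle g'/v,\,Dg\rangle\ge\sigma/(4m).$$

Put $\psi=Kr/v$, $\alpha=g-\nu(g)$ and $\beta=\psi g'-\nu(\psi g')$. The subtracted means have second moments $O(1/N)=o(\sigma^2)$. For large $N$, it follows from the last display and (8) that

$$\mathbb E\langle\beta,\,D\alpha/Kr\rangle\ge c\sigma,\qquad\mathbb E\|D\alpha\|_2^2\le C\sigma^2.\tag{9}$$

*Step 3: the targets are separated.* Let $S$ be an independent fair sign. Take

$$r_{T-1}=r+\tau\alpha,\qquad r_T=1+S\tau\beta,$$

with all earlier densities equal to $1$. For a small fixed $\tau>0$, this sequence belongs to $\mathcal F$. The quantity $\theta=\langle m_{T-1|T},f\rangle_{\mathcal H}-\nu(B_rf)$ equals

$$\theta=S\tau\langle\beta,B_rf\rangle+\tau\Big\langle1+S\tau\beta,\ \frac{D\alpha}{Kr+\tau K\alpha}\Big\rangle.$$

The variable $\langle\beta,B_rf\rangle$ has mean zero and variance $O(1/N)$. By (9), if $\tau$ is small enough,

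$$\mathbb E\theta^2\le C\sigma^2,\qquad\mathbb E[S\theta]\ge\tau^2(c-C\tau)\sigma=:c_1\sigma>0.\tag{10}$$

*Step 4: the data are indistinguishable.* Let $\mathbb P_\pm$ be the law of the draws given $S=\pm1$, and let $\mathbb P_0$ be their law when $\tau=0$. If $(\tilde\alpha,\tilde\beta)$ is an independent copy of $(\alpha,\beta)$, then

$$\begin{aligned}1+\chi^2(\mathbb P_\pm,\mathbb P_0)&=\mathbb E\Big[\big(1+\tau^2\langle\alpha,\tilde\alpha/r\rangle\big)^n\big(1+\tau^2\langle\beta,\tilde\beta\rangle\big)^n\Big]\\&\le\mathbb E\exp\Big(n\tau^2\big(\langle\alpha,\tilde\alpha/r\rangle+\langle\beta,\tilde\beta\rangle\big)\Big).\end{aligned}$$

Given the copy, the exponent is odd in $\zeta$ and Lipschitz with constant $Cn/\sqrt N$. A centered $L$-Lipschitz function $\Phi$ of $\zeta$ satisfies $\mathbb Ee^\Phi\le e^{L^2/2}$ [4]. Therefore $\chi^2(\mathbb P_\pm,\mathbb P_0)\le e^{Cn^2/N}-1$.

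*Step 5: the risk.* Let $[\cdot]$ denote clipping at $\pm\Lambda'\sigma$. Since $|\theta-[\theta]|\le\theta^2/(\Lambda'\sigma)$, (10) lets us fix $\Lambda'$ with $\mathbb E(S[\theta])\ge c_1\sigma/2$. For any estimator $\hat\theta$, Step 4 gives

$$\mathbb E(S[\hat\theta])\le\Lambda'\sigma\,(e^{Cn^2/N}-1)^{1/2}\le c_1\sigma/4$$

when $n\le c\sqrt N$ with $c$ small. Clipping is $1$-Lipschitz, so $\mathbb E|\hat\theta-\theta|\ge c_1\sigma/4$. Hence $R_n\ge c_1\sigma/(4\|f\|_{\mathcal H})$. □

### 6.3 Proof of Theorem 3.3

Let $\omega(\eta)$ be the largest distance between the smoothing kernel means of two admissible sequences whose filtering kernel means are within $\eta$. Then

$$\omega(\eta)/2\le\mathrm{Err}(\eta)\le\omega(2\eta).$$

The first inequality holds because two such sequences can produce the same input. For the second, smooth any admissible sequence compatible with the input.

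**Sufficiency.** Write $\mathcal A^\rho=H^\rho\cap L^\infty$ for $\rho\ge0$. We use the standard product and composition estimates [1, Section 2.8]. They state that $\mathcal A^\rho$ is a Banach algebra, and that $1/q$ stays bounded in it when $q$ does and $q\ge1/M$.

If $\hat\mu(j)=O(|j|^{-b})$, then $K$ and $P$ map $\mathcal A^a$ boundedly into $\mathcal A^{a+b}$. Consequently $B_{r_t}$ is bounded on $\mathcal A^{a+b}$, and $u_t$ is bounded in $\mathcal A^a$, uniformly over admissible sequences.

Take two such sequences $\mathbf r,\mathbf r'$. Put $F=B_{r_t}f$ and $v=u'_{t+1}/Kr'_t$. Using $K(r_tf)=F\,Kr_t$, we obtain

$$\nu\big((u'_t-u_t)f\big)=\nu\big((u'_{t+1}-u_{t+1})F\big)+\nu\big((r'_t-r_t)(fPv-P(vF))\big).$$

Both $F$ and $fPv-P(vF)$ have $\mathcal A^{a+b}$-norm at most $C\|f\|_{\mathcal A^{a+b}}$. Since $\mathcal H$ embeds continuously in $\mathcal A^{a+b}$, backward induction gives

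$$\|m_{t|T}(\mathbf r')-m_{t|T}(\mathbf r)\|_{\mathcal H}\le C\max_{t'}\|r'_{t'}-r_{t'}\|_{H^{-a-b}}.$$

If $\|m[g]\|_{\mathcal H}\le2\eta$ and $\|g\|_{H^a}\le2M$, splitting the Fourier series at frequency $R$ gives

$$\|g\|_{H^{-a-b}}\le C\eta\max_{|j|\le R}\frac{(1+|j|)^{-a-b}}{\hat k(j)^{1/2}}+CR^{-2a-b}.$$

Take $R=J(\eta)$ for the Matérn kernel and $R=J(\eta)/\sqrt\lambda$ for the Gaussian kernel. In both cases the right side is $O(J(\eta)^{-2a-b})$.

**Necessity.** Since $W$ is nonconstant, there is $h\in\mathbb Z^d$ with $|\hat\mu(h)|<1$. Put

$$f=\chi_h\circ A,\qquad\Delta_j=\hat\mu(j+h)-\hat\mu(h)\hat\mu(j).$$

The real and imaginary parts of $f$ belong to $\mathcal H$.

Let $|j|$ be large, and choose the sign of $j$ so that $|\Delta_j|\ge|\Delta_{-j}|$. Put $\tau=c|j|^{-a}$ with $c\le1/16$ small, and $r(x)=1+\tau\cos(2\pi j\cdot Ax)$. Then

$$B_rf=\hat\mu(h)\chi_h+\frac\tau2\cdot\frac{\Delta_j\chi_{h+j}+\Delta_{-j}\chi_{h-j}}{Kr},\qquad\Big|\frac1{Kr}-1\Big|\le2\tau.$$

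Take $r_{T-1}=r$, with all earlier densities equal to $1$. Compare $r_T=1$ with $r'_T(y)=1+\tau\cos(2\pi(j+h)\cdot y)$. Both sequences are admissible. Their smoothed expectations of $f$ differ in modulus by at least

$$\tau^2|\Delta_j|/4-2\tau^3|\Delta_j|\ge\tau^2|\Delta_j|/8.$$

Their filtering kernel means differ by $\eta_j\asymp\tau\,\hat k(j+h)^{1/2}$, and $J(\eta_j)\asymp|j|$ for both kernels. The assumed bound on $\mathrm{Err}$ therefore gives $\Delta_{\pm j}=O(|j|^{-b})$.

Finally, iterating the definition of $\Delta_j$ gives

$$\hat\mu(j+h)=\sum_{i\ge0}\hat\mu(h)^i\,\Delta_{j-ih}.$$

Since $(1+|j-ih|)^{-b}\le(1+|j|)^{-b}(1+i|h|)^b$ and $|\hat\mu(h)|<1$, the sum is $O(|j|^{-b})$. □
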